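# Stepsize Rules That Attain the Kantorovich Ratio at Every Step on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods are studied for strongly convex functions with Lipschitz gradient, with search directions that satisfy an angle condition or come from a uniformly conditioned variable metric. Cohen showed, for three times continuously differentiable functions, that Goldstein–Armijo rules approach the asymptotic rate of exact line minimization, and that an added secant step attains it. We prove that a Goldstein or Armijo step with suitable fixed constants, followed by one capped secant step, has exactly the worst-case contraction factor of exact line minimization in function value. This holds at every iteration and from every starting point. No second derivatives are assumed and no problem constants are used. A backtracking algorithm achieves the factor with at most $3N+2+8.5\ln\kappa$ function values in $N$ iterations, where $\kappa$ is the condition number relative to the search directions. When the metric may vary, no stepsize rule guarantees a smaller factor. For deterministic rules that guarantee the factor at every step without the problem constants, the term in $\kappa$ cannot be replaced by a constant.

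**Key Words.** Descent methods, inexact line search, Kantorovich ratio, worst-case rates of convergence.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex with minimizer $x^*$, and write $E(x)=f(x)-f(x^*)$. We consider iterations

$$x_{i+1}=x_i+\lambda_ih_i \tag{1}$$

with two kinds of search direction. The first kind satisfies the angle condition

$$-\langle h_i,f'(x_i)\rangle\ge\rho\,|h_i|\,|f'(x_i)|,\qquad h_i\neq0,\quad 0<\rho\le1. \tag{2}$$

The second kind is the deflected gradient

$$h_i=-\Gamma_if'(x_i), \tag{3}$$

with $\Gamma_i$ symmetric and positive definite.

If the eigenvalues of $\Gamma_if''(x)$ lie in $[r,R]$, the *Kantorovich ratio* for (3) is

$$d=(R-r)/(R+r). \tag{4}$$

If the eigenvalues of $f''(x)$ lie in $[m,M]$, the ratio for (2) is

$$d=\frac{(M-m)+(M+m)\sqrt{1-\rho^2}}{(M+m)+(M-m)\sqrt{1-\rho^2}}. \tag{5}$$

Section 2 states these hypotheses without second derivatives and shows that (5) is a case of (4). Our question is whether a few function values per iteration, with no knowledge of $m,M,r,R,\rho$, are enough to guarantee

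$$E(x_{i+1})\le d^2E(x_i) \tag{6}$$

at every step.

For $\xi>0$, put

$$\theta(\xi)=\frac{f(x_i+\xi h_i)-f(x_i)}{\xi\langle f'(x_i),h_i\rangle},\qquad b(\xi)=\frac{\xi}{2(1-\theta(\xi))}. \tag{7}$$

The *secant step* $b(\xi)$ minimizes the parabola that matches $\lambda\mapsto f(x_i+\lambda h_i)$ in value and slope at $0$ and in value at $\xi$. Four rules will be discussed.

**Rule (M).** Minimize $f$ exactly along the search direction.

**Rule (G)** (Goldstein, Ref. 1). Choose $\xi$ with $\eta_1\le\theta(\xi)\le\eta_2$, where $0<\eta_1<\eta_2<1$.

**Rule (A)** (Armijo, Ref. 2, in two-sided form). Choose $\xi$ with $\theta(\xi)\ge\alpha\ge\theta(\xi/\beta)$, where $\alpha,\beta\in(0,1)$.

**Rule (S).** Given a trial step $\xi$, put $t=\min\{b(\xi),\,3\xi/2\}$. Let $\lambda_i$ be whichever of $\xi$ and $t$ gives the smaller value of $f$.

Keeping the better of a trial step and its secant step is Cohen's idea (Ref. 3). Rule (S) adds the cap $3\xi/2$, and we apply it only after $\xi$ has passed the test $\theta(\xi)\ge1/2$.

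**Known Results.** The closest earlier results are the following.

(i) Cohen (Ref. 3) treats three times continuously differentiable $f$. His Theorem 3.4 shows that the asymptotic rates of Rules (G) and (A) tend to $d$ as the set of acceptable steps shrinks. His Theorem 3.5 obtains the asymptotic rate (4) from Armijo's test with $\alpha<1/2$ and secant steps, eventually with two function values per iteration. Neither theorem bounds the time needed to reach the asymptotic regime.

(ii) De Klerk, Glineur, and Taylor (Ref. 4) prove (6) for Rule (M), with the ratio (5), for all strongly convex functions with Lipschitz gradient. They also show that equality can occur.

(iii) A constant stepsize computed from the problem constants also gives (6); see Refs. 4–5 and, for general directions, Uschmajew and Vandereycken (Ref. 6). Variants of Polyak's step attain the same ratio by using $f(x^*)$ (Ref. 7).

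(iv) For steepest descent with Rule (A), Tan, Varvitsiotis, and Tan (Ref. 8) prove the global factor $1-4\alpha(1-\alpha)\beta m/M$. The approximately exact search of Fridovich-Keil and Recht (Ref. 9) has the factor $1-\beta^2(1-\sqrt{1-m/M})$, with a bound on the function values per iteration that is logarithmic in $M/m$. Both factors exceed $1-m/M$, whereas $d^2=1-4m/M+O(m^2/M^2)$ in this case. Other economical searches appear in Refs. 10–11.

(v) In a fixed metric, occasional long steps can beat the Kantorovich ratio over many iterations (Ref. 12); see Refs. 13–14 for recent adaptive schemes. Those guarantees concern blocks of steps. For a single step, no rule can do better than Rule (M).

**Major Results.** Theorem 3.1 shows that, under the assumptions of Section 2, Rule (S) gives (6) after either

- Rule (G) with $[\eta_1,\eta_2]=[1/2,2/3]$, or
- Rule (A) with $\alpha=1/2$ and $\beta\ge2/3$.

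Thus the sharp guarantee in (ii) needs neither exact minimization nor the information used in (iii). We know of no earlier finite search with this property.

Theorem 3.2 gives an algorithm that satisfies (6) at every step and uses at most $3N+2+\log_{9/8}(R/r)$ function values in $N$ iterations. Corollary 3.1 recovers Cohen's local ratio for twice continuously differentiable $f$. Theorems 3.3 and 3.4 give limits on improving the factor, the constants, and the cost.

## 2. Assumptions on $f$ and on the Directions

For $0<m<M$, let $\mathcal F(m,M)$ be the class of differentiable functions $f$ such that $f-\frac m2|\cdot|^2$ and $\frac M2|\cdot|^2-f$ are convex.

**Assumption (A1).** The function $f$ belongs to $\mathcal F(m,M)$.

**Assumption (A2).** The directions have the form (3), and there are constants $0<r<R$ such that $y\mapsto f(\Gamma_i^{1/2}y)$ belongs to $\mathcal F(r,R)$ for every $i$.

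**Assumption (A3).** The directions satisfy (2) and are scaled so that $|h_i|^2=-\langle f'(x_i),h_i\rangle$.

For twice differentiable $f$, Assumption (A2) says that the eigenvalues of $\Gamma_if''(x)$ lie in $[r,R]$ for all $x$. The scaling in (A3) can always be imposed, since it does not change the search ray. Function values and gradients are taken to be exact.

The following reduction is due to Uschmajew and Vandereycken (Ref. 6, Lemma 4.1).

**Lemma 2.1.** Assumptions (A1) and (A3) imply (A2) with $r=m(1-\sigma)$ and $R=M(1+\sigma)$, where $\sigma=\sqrt{1-\rho^2}$. With these constants, (4) equals (5).

**Proof.** Put $g=f'(x_i)$. By (A3), $-h_i$ is the orthogonal projection of $g$ on the search direction, so $|g+h_i|=\sigma'|g|$ with $\sigma'\le\sigma$. Choose $S$, a reflection or the identity, such that $\sigma'Sg=-h_i-g$. Then $\Gamma_i=I+\sigma'S$ is symmetric, satisfies (3), and has eigenvalues in $[1-\sigma,1+\sigma]$. Together with (A1), this gives (A2). The last assertion follows by substitution. ∎

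Every result proved under (A2) therefore also holds under (A1) and (A3), with the ratio (5).

Under (A2), the substitution $x=\Gamma_i^{1/2}y$ turns iteration $i$ into a steepest descent step on a function in $\mathcal F(r,R)$. It leaves $E$, $\theta$, and $b$ unchanged. Hence, for $x_i\ne x^*$, the mean curvature

$$c(\xi)=2(1-\theta(\xi))/\xi=1/b(\xi)$$

lies in $[r,R]$. By strong convexity, $\theta$ decreases strictly and continuously from $1$ to $-\infty$. Let $\bar\lambda$ be the solution of $\theta(\bar\lambda)=1/2$, and put $\gamma=2/(R+r)$. Since $\bar\lambda=b(\bar\lambda)$, we have

$$b(\xi),\ \bar\lambda,\ \gamma\in[1/R,\,1/r]. \tag{8}$$

## 3. Rate of Convergence Results

**Two Inequalities along a Line.** For $f\in\mathcal F(m,M)$ and all $y,w\in\mathbb R^n$,

$$
\begin{aligned}
D(y,w):={}&f(y)-f(w)-\langle f'(w),y-w\rangle-\frac m2|y-w|^2\\
&-\frac{|f'(y)-f'(w)-m(y-w)|^2}{2(M-m)}\ \ge\ 0.
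\end{aligned} \tag{9}
$$

This is Theorem 2.1.5 of Ref. 15 applied to $f-\frac m2|\cdot|^2$; see also Ref. 16. As in Ref. 4, we shall add instances of (9) with nonnegative weights.

Fix a point $x$ whose gradient $g=f'(x)$ has norm one, and put $x(t)=x-tg$. Then

$$f(x(t))=f(x)-t+\tfrac12c(t)t^2. \tag{10}$$

We also keep track of the slack

$$s(t)=2D(x,x(t))/t^2\ge0.$$

**Lemma 3.1.** Let $t_1,t_2>0$ and $q_1,q_2\ge0$ satisfy $q_1+q_2=1$ and $q_1/t_1+q_2/t_2\le M$. Then

$$2mM\,E(x)\le\sum_{j=1}^2q_j\big[m+M-c(t_j)-(1-mt_j)s(t_j)\big]. \tag{11}$$

For a quadratic with Hessian $H$, the choice $t_1=t_2=1/m$ gives
$$\langle g,Hg\rangle+mM\langle g,H^{-1}g\rangle\le m+M,$$
which is the additive form of the Kantorovich inequality. In general, (11) gains from the slack $s$. The next lemma shows that an increase of the mean curvature along the line forces a proportional amount of slack. This gain will pay for the error of the secant step.

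**Lemma 3.2.** For $t>0$ and $0<\tau\le1$,

$$\tau\,[c(t)-c(\tau t)]\le(1-\tau)s(t), \tag{12}$$

$$|c(t)-c(\tau t)|\le(M-m)\frac{1-\tau}{1+\tau}. \tag{13}$$

Both lemmas are proved in the Appendix.

**Contraction in a Single Step.** We now state the main theorem.

**Theorem 3.1.** Let Assumption (A2) hold, let $x_i\ne x^*$, and let $\xi$ satisfy

$$\tfrac23\min\{b(\xi),\bar\lambda,\gamma\}\le\xi\le\bar\lambda. \tag{14}$$

If $\lambda_i$ is obtained from $\xi$ by Rule (S), then

$$E(x_{i+1})\le\Big(\frac{R-r}{R+r}\Big)^2E(x_i).$$

Condition (14) holds in each of the following cases:

(a) $1/2\le\theta(\xi)\le2/3$;

(b) $\theta(\xi)\ge1/2\ge\theta(\xi/\beta)$ for some $\beta\in[2/3,1)$;

(c) $\theta(\xi)\ge1/2$ and $\xi\ge4/(3R)$.

**Proof.** The inequality $\theta(\xi)\ge1/2$ is equivalent to $\xi\le\bar\lambda$, and also to $\xi\le b(\xi)$. In cases (a), (b), (c), the number $3\xi/2$ is at least $b(\xi)$, $\bar\lambda$, $\gamma$, respectively. This proves the last assertion.

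By the substitution of Section 2, we may take $\Gamma_i=I$, $m=r$, and $M=R$. The statement is invariant under multiplying $f$ by a positive constant and dividing all stepsizes by it. It is also invariant under replacing $f(y)$ by $a^{-2}f(ay)$. Writing $x=x_i$, we may therefore assume

$$m=1-d,\qquad M=1+d,\qquad \gamma=1,\qquad |f'(x)|=1.$$

Put $b=b(\xi)$, $t=\min\{b,3\xi/2\}$, and $\tau=\xi/t$. By (8) and (14),

$$\tfrac23\le\tau\le1,\qquad 1/M\le\min\{b,\bar\lambda,1\}\le t\le b\le1/m. \tag{15}$$

Since $\tau\ge2/3$, Lemma 3.2 gives

$$s(t)\ge2[c(t)-c(\xi)],\qquad |c(t)-c(\xi)|\le\tfrac25d. \tag{16}$$

Define

$$\varepsilon=1-1/t\in[-d,d],\qquad \delta=c(t)-1/t,$$

$$W(\lambda)=2[f(x)-f(x(\lambda))]-2(1-d^2)E(x).$$

We must show that $W(t)\ge0$ or $W(\xi)\ge0$. From (10) and $c(\xi)=1/b\le1/t$,

$$2[f(x)-f(x(t))]=t-t^2\delta,\qquad 2[f(x)-f(x(\xi))]\ge t(2\tau-\tau^2)\ge\tfrac89t. \tag{17}$$

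Lemma 3.1 yields

$$2(1-d^2)E(x)\le2-c(t)-G=1+\varepsilon-\delta-G \tag{18}$$

for two choices of $G$. With all the weight on $t$, we may take

$$G=(1-mt)s(t)=t(d-\varepsilon)s(t)\ge0. \tag{19}$$

Alternatively, put weight $q$ on $\xi$ and $1-q$ on $t$. We have $q/\xi+(1-q)/t\le(1+q/2)/t$, and the slack terms can be dropped because $\xi\le t\le1/m$. So we may also take

$$G=q[c(\xi)-c(t)],\qquad q=\min\{1,2(Mt-1)\}=\min\{1,2t(d+\varepsilon)\}. \tag{20}$$

Now subtract (18) from (17), using $t-1-\varepsilon=t\varepsilon^2$ and $t^2-1=t(1+t)\varepsilon$. For either choice of $G$,

$$W(t)/t\ge\varepsilon^2-(1+t)\varepsilon\delta+G/t. \tag{21}$$

The choice (19) also gives

$$W(\xi)/t\ge\varepsilon^2+(1-\varepsilon)\delta-\tfrac19. \tag{22}$$

If $\varepsilon^2\ge(1+t)\varepsilon\delta$, then (19) and (21) finish the proof. Otherwise $\varepsilon$ and $\delta$ are nonzero, have the same sign, and satisfy $|\varepsilon|<(1+t)|\delta|$. Three cases remain.

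(i) *Suppose $\varepsilon\ge1/5$.* Then $\delta>\varepsilon/(1+t)=\varepsilon(1-\varepsilon)/(2-\varepsilon)$, and (22) gives

$$W(\xi)/t\ge\varepsilon^2+\frac{\varepsilon(1-\varepsilon)^2}{2-\varepsilon}-\frac19=\frac{\varepsilon}{2-\varepsilon}-\frac19\ge0.$$

(ii) *Suppose $0<\varepsilon<1/5$.* Then $1+t<9/4$. Since $0<\delta\le c(t)-c(\xi)$, (16) gives $s(t)\ge2\delta$ and $d\ge5\delta/2$. By (19) and (21),

$$
\begin{aligned}
W(t)/t&\ge\varepsilon^2-\tfrac94\varepsilon\delta+2(d-\varepsilon)\delta\\
&\ge\varepsilon^2-\tfrac{17}4\varepsilon\delta+5\delta^2=\big(\varepsilon-\tfrac{17}8\delta\big)^2+\tfrac{31}{64}\delta^2\ge0.
\end{aligned}
$$

(iii) *Suppose $\varepsilon<0$.* Then $t<1$. Also $\delta<0$, so $\theta(t)>1/2$ and $t<\bar\lambda$. Hence (15) forces $t=b$. It follows that $c(\xi)-c(t)=|\delta|$, and (16) gives $d\ge5|\delta|/2$. We use (20) in (21). If $q=1$, then

$$W(t)\ge t\varepsilon^2-(1-t^2)|\delta|+|\delta|\ge0.$$

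Otherwise $q=2t(d-|\varepsilon|)$, and

$$W(t)/t\ge\varepsilon^2-2|\varepsilon||\delta|+2(d-|\varepsilon|)|\delta|\ge(|\varepsilon|-2|\delta|)^2+\delta^2\ge0.\qquad∎$$

**An Algorithm with Little Search.** By case (c), a trial step of length at least $4/(3R)$ never needs to be enlarged. Although $R$ is unknown, (8) shows that every secant step and every rejected trial step is an upper bound for $1/R$. This leads to the following method.

**Algorithm**

*Step 0.* Given $x_0\ne x^*$ and $h_0$, evaluate $f(x_0)$ and $f(x_0+h_0)$. Put $T_0=\frac43b(1)$ and $i=0$.

*Step 1.* If $f'(x_i)=0$, stop. Otherwise take the direction $h_i$ and put $\xi=T_i$.

*Step 2.* While $\theta(\xi)<1/2$, replace $\xi$ by $2\xi/3$.

*Step 3.* Obtain $\lambda_i$ from $\xi$ by Rule (S), and put $x_{i+1}=x_i+\lambda_ih_i$.

*Step 4.* Put $T_{i+1}=\min\{T_i,2\xi\}$, increase $i$ by one, and return to Step 1.

**Theorem 3.2.** Under Assumption (A2), every iteration of the algorithm satisfies (6). The first $N$ iterations use $N$ gradients and at most

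$$3N+2+\log_{9/8}(R/r)\ \le\ 3N+2+8.5\ln(R/r) \tag{23}$$

values of $f$.

**Proof.** Let $j_i$ be the number of reductions made in Step 2 of iteration $i$. It is finite because $\bar\lambda>0$. We first show that $T_i\ge4/(3R)$ for all $i$.

By (8), $4/(3R)\le T_0\le4/(3r)$. If $j_i\le1$, then $2\xi>T_i$, so $T_{i+1}=T_i$. If $j_i\ge2$, then $T_{i+1}=2\xi$. In that case the step $3\xi/2$ was rejected, so $3\xi/2>\bar\lambda\ge1/R$ and $T_{i+1}>4/(3R)$. This proves the claim.

Theorem 3.1 now applies, by case (c) when $j_i=0$ and by case (b) when $j_i\ge1$. This gives (6).

If $j_i\ge2$, then

$$T_{i+1}/T_i=2(2/3)^{j_i}\le(8/9)^{j_i-1}.$$

Since $T_0/T_N\le R/r$, it follows that

$$\sum_{i<N}\max\{j_i-1,0\}\le\log_{9/8}(R/r).$$

Iteration $i$ uses $j_i+1$ values in Step 2 and at most one in Step 3, and $f(x_{i+1})$ is among them. Adding the two values of Step 0 gives (23). ∎

If (A1) also holds, then $\frac m2|x-x^*|^2\le E(x)\le\frac M2|x-x^*|^2$, and therefore

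$$|x_{i+k}-x^*|\le\sqrt{M/m}\;d^k\,|x_i-x^*|\qquad\text{for all }i,k\ge0.$$

Cohen's rate statements are bounds of this form on the upper limit as $i\to\infty$.

**The Local Ratio.** Ref. 3 restricts the eigenvalues of $\Gamma_if''(x)$ only at $x=x_i$, which can give a smaller asymptotic ratio than the global constants do. Occasional restarts recover that ratio.

**Corollary 3.1.** Let $f$ satisfy (A1) and be twice continuously differentiable. Let the directions have the form (3), with the eigenvalues of $\Gamma_if''(x_i)$ in $[r_0,R_0]$, where $r_0>0$. Suppose that $T_i$ is recomputed as in Step 0 at $i=1,2,4,8,\dots$, and that the run is infinite. Then $N$ iterations use at most $3N+O(\log N)$ values of $f$, and

$$\limsup_{i\to\infty}\frac{E(x_{i+1})}{E(x_i)}\le\Big(\frac{R_0-r_0}{R_0+r_0}\Big)^2.$$

**Proof.** For all $x$, we have $(m/M)f''(x_i)\preceq f''(x)\preceq(M/m)f''(x_i)$. So (A2) holds with $r=r_0m/M$ and $R=R_0M/m$. Applying Theorem 3.2 between restarts gives the count and shows that $x_i\to x^*$. Moreover $\Gamma_i\preceq(R_0/m)I$, so $h_i\to0$. The trial stepsizes are bounded, so all trial points tend to $x^*$.

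Let $Q$ be the second-order Taylor polynomial of $f$ at $x^*$. Let $\chi$ be a smooth function with compact support that equals one near the origin, and put

$$\tilde f(x)=Q(x)+\chi\big((x-x^*)/a\big)\,[f(x)-Q(x)].$$

By Taylor's theorem, $\sup_x|\tilde f''(x)-f''(x^*)|\to0$ as $a\to0$. Given $\eta\in(0,r_0)$, we can thus fix $a$ so that $\tilde f$ satisfies (A2) with constants $r_0-\eta$ and $R_0+\eta$ for all large $i$.

The function $\tilde f$ agrees with $f$ near $x^*$, so it has the same minimizer and minimum. From a sufficiently late restart on, the run is also a run on $\tilde f$. Apply Theorem 3.2 to $\tilde f$ and let $\eta\to0$. ∎

**Limits on Improvement.** Part (i) of the next theorem uses a familiar construction from variable preconditioning; compare Ref. 17. Part (ii) modifies the classical worst-case quadratic (Ref. 4, Example 1.3).

**Theorem 3.3.**

(i) Let $n\ge2$, $0<r<R$, and $f(x)=|x|^2/2$. The matrix $\Gamma_i$ can be chosen as a function of $x_i$ so that (A2) holds and $E(x_N)\ge d^{2N}E(x_0)$ for all $N$ and all real stepsizes.

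(ii) For all $0<m<M$, there are $f\in\mathcal F(m,M)$ on $\mathbb R^2$ and a starting point with the following properties for steepest descent. Rule (S) violates (6) for every $\xi$ with $\theta(\xi)<1/2$. The uncorrected step $\lambda=\xi$ violates (6) for every $\xi$ with $\theta(\xi)\ne1/2$.

(iii) Theorem 3.1 becomes false if $2/3$ in (14) is replaced by $3/5$ and, correspondingly, $3/2$ in Rule (S) is replaced by $5/3$.

**Proof.** (i) Choose orthonormal coordinates in which $x_i$ is a multiple of $(\sqrt R,\sqrt r,0,\dots,0)$, and let $\Gamma_i=\operatorname{diag}(r,R,\dots,R)$. The squared cosine of the angle between $x_i$ and $\Gamma_ix_i$ is $4rR/(r+R)^2=1-d^2$. Hence $|x_i-\lambda\Gamma_ix_i|^2\ge d^2|x_i|^2$ for every $\lambda$.

(ii) Scale so that $m+M=2$. Let $f(u,v)=mu^2/2+\psi(v)$, where $\psi$ is continuously differentiable, $\psi(0)=\psi'(0)=0$, and

$$\psi''(v)=M\ \text{ for }v>1/M-1,\qquad \psi''(v)=m\ \text{ for }v<1/M-1.$$

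At $x=(1/m,1/M)$, the gradient is $(1,1)$ and $E(x)=1/(1-d^2)$. For $0\le\lambda\le1$, the decrease along the ray is $2\lambda-\lambda^2$. Thus $\bar\lambda=1$ is the unique minimizing step, and it gives equality in (6). Every other step violates (6). If $\theta(\xi)<1/2$, then $\xi>1$ and $c(\xi)<1$, so both candidates in Rule (S) exceed $1$.

(iii) Let $f\in\mathcal F(7,12)$ on $\mathbb R$ have $f'(0)=-1$, with $f''=7$ to the left of $1/15$ and $f''=12$ to the right. Start at $0$ with $h=1$ and $\xi=1/12$. Then

$$c(\xi)=36/5,\qquad\theta(\xi)=7/10,\qquad b(\xi)=5/36=5\xi/3.$$

The derivative of $f$ is $-1/3$ at $\xi$ and $1/3$ at $b(\xi)$, so $E=1/216$ at both points. Also $E(0)=7/120+1/216=68/1080$. The ratio of the errors is $5/68$, which exceeds $d^2=25/361$. ∎

It remains to ask whether the last term of (23) is needed.

**Theorem 3.4.** Let $K\ge5$ be an integer, $J=2^{K+1}$, and $\kappa=(8J)^J$. Consider a deterministic rule that is not given $M$ and that chooses a steepest descent step from $0\in\mathbb R^2$ after evaluating $f$ and $f'$ at $0$ and at no more than $K$ other points. Then the rule violates (6) for some $f\in\mathcal F(m,M)$ with $M/m\le\kappa$.

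Since $\log_2\log_2\kappa=K+1+\log_2(K+4)$, guaranteeing (6) requires at least $(1-o(1))\log_2\log_2\kappa$ evaluations in the worst case, already in the first iteration. The same doubly logarithmic order occurs in the geometric bisection of Ref. 11.

**Proof.** Put $a_j=(8J)^j$ and $m=1/a_J$. For $1\le j\le J$, define

$$\ell_j(v)=(3+j/J)(v-a_j),\qquad P_j=\max\{0,\ell_j,\dots,\ell_J\},\qquad\psi_j(v)=\int_1^2P_j(wv)\,dw,$$

$$f_j(u,v)=\tfrac m2(u^2+v^2)-u-v+\psi_j(v).$$

The function $\psi_j$ is convex and vanishes for $v\le a_j/2$. For $v>0$,
$$\psi_j'(v)=v^{-2}\int_v^{2v}wP_j'(w)\,dw.$$
As $0\le P_j'\le4$, differentiation gives $\psi_j''(v)\le16/v$ almost everywhere. Hence $f_j\in\mathcal F(m,M_j)$ with $M_j=33/a_j\le\kappa m$.

The gradient of $f_j$ at $0$ is $(-1,-1)$, and comparison with the point $(1/m,0)$ gives $E(0)\ge1/(2m)$. Since $1-d^2\ge m/M_j$, a step $\lambda$ that satisfies (6) for $f_j$ must have

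$$2\lambda-m\lambda^2-\psi_j(\lambda)\ge a_j/66.$$

Together with $\psi_j(\lambda)\ge3(\lambda-a_j)$, this forces $a_j/132\le\lambda<3a_j$. These $J$ intervals are disjoint, because $8J\ge512$.

For $k<j$ and $v\ge a_{j+1}/2=4Ja_j$, we have $\ell_j(v)-\ell_k(v)\ge v/J-4a_j\ge0$. So $\psi_j=\psi_1$ on $[a_{j+1}/2,\infty)$. An evaluation at $(u,v)$ therefore returns one common answer for all $j$ with $v\le a_j/2$, and another common answer for all $j$ with $v\ge a_{j+1}/2$. At most one index lies in neither group.

Consequently, if at least $2^k$ indices are consistent with the earlier answers, where $k\ge1$, some answer keeps at least $2^{k-1}$ of them. After $K$ evaluations, at least two indices remain, and no step is acceptable for both. ∎

## 4. Conclusions

For strongly convex functions with Lipschitz gradient, and for the directions of Section 2, exact line minimization has no worst-case advantage in the contraction of the function error over a short finite search. The Goldstein interval $[1/2,2/3]$, or Armijo's rule with $\alpha=1/2$ and $\beta=2/3$, attains the Kantorovich ratio at every step once a capped secant step is added. The algorithm of Section 3 does this with three function values per iteration and a logarithmic overhead for the whole run.

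Three questions remain open here. We do not know whether (6) can be guaranteed with two values per iteration on average, the number that Cohen's algorithm eventually uses for its asymptotic rate. The constants between $3/5$ and $2/3$ in (14) are undecided. Finally, our upper bound on the overhead is logarithmic in the condition number, while our lower bound is doubly logarithmic.

## 5. Appendix: Proofs of Lemmas 3.1 and 3.2

Put $L=M-m$, and define the vector $z(t)$ by

$$f'(x(t))=(1-mt)g-tz(t).$$

Write $p(t)=\langle z(t),g\rangle$, $A(t)=|z(t)|^2/L$, and $C(t)=c(t)-m$. The argument is omitted when it is $t$. Substituting (10) into (9) gives

$$s=2p-A-C. \tag{24}$$

**Proof of Lemma 3.1.** Let $v(y)=f'(y)-m(y-x^*)$. Then

$$\langle f'(y),y-x^*\rangle-\tfrac m2|y-x^*|^2=\frac{|f'(y)|^2-|v(y)|^2}{2m},$$

so the inequality $D(x^*,y)\ge0$ reads

$$2mE(y)\le|f'(y)|^2-(M/L)|v(y)|^2. \tag{25}$$

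Put $v_0=v(x)$. Then $v(x(t))=v_0-tz$. By (10) and (24),

$$
\begin{aligned}
|f'(x(t))|^2+2m[f(x)-f(x(t))]&=1-2tp+t^2(2mp+LA-mC)\\
&=1-2tp+t^2(ms+MA).
\end{aligned}
$$

Applying (25) at $y=x$ and at $y=x(t)$ therefore gives

$$2mE(x)\le1-(M/L)|v_0|^2, \tag{26}$$

$$2mE(x)\le1-2tp+t^2(ms+MA)-(M/L)|v_0-tz|^2. \tag{27}$$

For $j=1,2$, let the subscript $j$ denote evaluation at $t_j$, and put $\pi_j=q_j/(Mt_j)$. By hypothesis, $\pi_0=1-\pi_1-\pi_2\ge0$. Let

$$\bar z=\sum_{j=1}^2\pi_jt_jz_j=\frac1M\sum_{j=1}^2q_jz_j.$$

By convexity of the squared norm,

$$
\begin{aligned}
\pi_0|v_0|^2+\sum_{j=1}^2\pi_j|v_0-t_jz_j|^2&=|v_0-\bar z|^2-|\bar z|^2+L\sum_{j=1}^2\pi_jt_j^2A_j\\
&\ge L\sum_{j=1}^2\big(\pi_jt_j^2-q_j/M^2\big)A_j.
\end{aligned} \tag{28}
$$

Add (26) with weight $\pi_0$ to (27) at $t_1$ and $t_2$ with weights $\pi_1$ and $\pi_2$, and use (28). The terms $M\pi_jt_j^2A_j$ cancel. After multiplication by $M$, we obtain

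$$2mM\,E(x)\le M+\sum_{j=1}^2q_j\,(A_j-2p_j+mt_js_j).$$

By (24), $A_j-2p_j=m-c_j-s_j$. This proves (11). ∎

**Proof of Lemma 3.2.** Put $\xi=\tau t$ and $w=\xi z(\xi)$. From (9) and (10),

$$0\le2D(x(\xi),x)=\xi^2C(\xi)-|w|^2/L,$$

$$0\le2D(x(\xi),x(t))=\xi^2C(\xi)-t^2C+2(1-\tau)t^2p-|tz-w|^2/L.$$

Add these with weights $1-\tau$ and $\tau$, and use

$$(1-\tau)|w|^2+\tau|tz-w|^2\ge\tau(1-\tau)t^2|z|^2.$$

Dividing by $\tau t^2$ and applying (24), we find

$$0\le\tau C(\xi)-C+(1-\tau)(2p-A)=\tau[C(\xi)-C]+(1-\tau)s.$$

This is (12).

For (13), we may assume $\tau<1$. The function $\phi(\lambda)=f(x(\lambda))$ has a Lipschitz derivative, with $m\le\phi''\le M$ almost everywhere. Taylor's formula gives

$$c(t)=\int_0^12(1-u)\,\phi''(ut)\,du,\qquad c(\tau t)=\int_0^1\frac{2\max\{\tau-u,0\}}{\tau^2}\,\phi''(ut)\,du.$$

Both kernels have integral one. Their difference changes sign only at $u_0=\tau/(1+\tau)$, so its positive and negative parts each have integral

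$$(1-u_0)^2-(1-u_0/\tau)^2=\frac{1-\tau}{1+\tau}.$$

Since $\phi''$ takes values in an interval of length $M-m$, (13) follows. ∎
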